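\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\calclayout
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[An obstruction to upwind policy iteration]{A sharp obstruction to upwind policy iteration for linear systems with control constraints}
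\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Policy iteration for an undiscounted Hamilton--Jacobi--Bellman equation must be started from an admissible feedback. We show that under control constraints the upwind discretization can destroy all such feedbacks. We consider stabilizable systems $\dot y=Ay+Bu$ without exponentially unstable modes, with positive definite quadratic cost and controls in a compact convex neighborhood of zero. The value function is then convex and $C^1$ on the whole space.

If $Ae^{tA}$ is unbounded for $t\ge0$, then for almost every orientation of an infinite lattice no policy has finite cost at all nodes, whatever the mesh size $h\le1$. This holds for all monotone schemes with a fixed finite stencil and linearly growing weights which are exact on affine functions. If $Ae^{tA}$ is bounded, then on every lattice upwind policy iteration is locally first order accurate, provided that it is suitably initialized and the value zero is imposed in a ball of radius proportional to $h$. In the unbounded case we also show that a discount $\lambda\to0$ and truncation at a radius $L\to\infty$ restore the convergence of this scheme if $h\log\min\{1/\lambda,L\}\to0$, and do not if this quantity tends to infinity.
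\end{abstract}

\maketitle

\section{Introduction}

A feedback law for a physical system has to respect the limits of its actuators. Once such limits are imposed, the Riccati equation no longer yields the optimal feedback, even for linear dynamics and quadratic cost, and one is led to a stationary Hamilton--Jacobi--Bellman (HJB) equation. Policy iteration \cite{H60,SL79} replaces this equation by a sequence of linear ones. It must be started from an admissible feedback, that is, from one which steers the state to the origin at finite cost.

Kundu and Kunisch \cite{KK} analyzed this method for undiscounted problems in which the constraint is enforced by a projection. They assume that the value function is $C^1$ on $\R^d$ and radially unbounded, and that the linear equations have $C^1$ solutions. They show that admissibility passes from one iterate to the next and that the costs decrease, and they identify the limit under further regularity hypotheses. Their computations use the implicit upwind scheme of \cite{A22} on a box, with a small or vanishing discount. We ask how far this theory can be extended to the scheme by which it is implemented. In particular, does the discrete problem inherit an admissible feedback from the continuous one when the mesh is fine?

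We recall some related work on discretization. The convergence of monotone schemes goes back to \cite{CL84,BS91}, and their interpretation by Markov chains is developed in \cite{KD01}. For exit time problems with unconstrained controls see \cite{BD99}, and for error expansions in regions where the solution is smooth see \cite{SD02}. Policy iteration for monotone difference equations is analyzed in \cite{TTZ} for a finite horizon and in \cite{ChK} for bounded data and a positive discount, with errors of order $\sqrt h$. For undiscounted stabilization, \cite{EAH} treats the invariance of the computational domain at the continuous level. Grid schemes are also known to cause difficulties near the equilibrium \cite{CGW,Grid}. The obstruction found here arises at infinity, and it persists when a neighborhood of the equilibrium is removed.

A monotone scheme adds noise to the dynamics, so results on bounded controls are relevant as well. Stabilizable linear systems without exponentially unstable modes can be globally stabilized by arbitrarily small controls \cite{SSY}, although for the triple integrator a saturated linear feedback does not suffice \cite{F69}. Mean square boundedness of Lyapunov stable systems under additive noise is obtained in \cite{R10}. Conditions under which additive and multiplicative noise defeats all controls of bounded average power are given in \cite{CeK}. The noise of the upwind scheme lies between these two types. Its variance is proportional to the mesh size times the speed of the state.

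We answer the question for linear systems $\dot y=Ay+Bu$ with quadratic cost and bounded controls, under Assumption~\ref{ass}, which ensures that the value function has the properties required in \cite{KK}. The answer is decided by the condition
\begin{equation}\label{crit}
\sup_{t\ge0}\|Ae^{tA}\|<\infty .
\end{equation}
If \eqref{crit} fails, then for almost every orientation of the infinite lattice the undiscounted scheme has no admissible policy, for any mesh size $h\le1$. This applies to all monotone schemes of the form \eqref{op}--\eqref{weights} (Theorem~\ref{thm:lower}). If \eqref{crit} holds, then for small $h$ upwind policy iteration can be initialized on every lattice so that its limit is locally accurate to order $h$ (Theorem~\ref{thm:conv}). For this statement the value zero is imposed in a ball of radius proportional to $h$, rather than at the origin alone. With the same modification, discounting or truncating the domain repairs the first case. The transition from convergence to blow-up occurs when the smaller of the inverse discount and the radius of the domain is exponential in $1/h$ (Theorem~\ref{thm:scale}). Since the obstruction needs a large domain, it does not conflict with the experiments on fixed boxes in \cite{KK}.

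The lower bound rests on an explicit function which is subharmonic for all controls at once. That a finite stencil cannot avoid diffusion across a generic hyperplane is in the spirit of the theorem of Motzkin and Wasow \cite{MW}. The upper bound adapts Korobov's controllability function \cite{Ko} and the parametric Lyapunov equation of \cite{ZDL}.

Section 2 introduces the problem, the schemes and their comparison principles. Section 3 contains the lower bound and Section 4 the convergence results. Examples follow in Section 5, and we close with some remarks.

\section{Linear feedback control problem and its discretization}

\subsection{First order Hamilton--Jacobi--Bellman equation}
Let $b(x,u)=Ax+Bu$ and $\ell(x,u)=x^\top Qx+u^\top Ru$ for $x\in\R^d$, $u\in\R^m$. The value function is
\[
V(x)=\inf\Big\{\int_0^\infty\ell(y(t),u(t))\,dt:\ \dot y=b(y,u),\ y(0)=x,\ u(t)\in U\Big\}.
\]
The following hypothesis is in force throughout.

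\begin{assumption}\label{ass}
The matrices $Q$ and $R$ are symmetric positive definite. The set $U\subset\R^m$ is compact and convex, with $0$ in its interior. The pair $(A,B)$ is stabilizable, and no eigenvalue of $A$ has positive real part.
\end{assumption}

The conditions on $(A,B)$ hold exactly when every state can be driven asymptotically to the origin by controls with values in $U$, see \cite{SSY}. Under them, \eqref{crit} means that the Jordan blocks of $A$ have size at most two at the eigenvalue $0$, and size one at all other imaginary eigenvalues.

We write $\jx=(1+|x|^2)^{1/2}$. The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Differentiability of $V$ is known \cite{GS}. We include a proof of the slightly stronger form that we need.

\begin{lemma}\label{lem:V}
The function $V$ is finite and convex, $V(x)\ge c|x|^2$, $V(0)=0$, and $\nabla V$ is locally Lipschitz continuous. Moreover
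\begin{equation}\label{hjb}
\min_{u\in U}\{\nabla V(x)\cdot b(x,u)+\ell(x,u)\}=0 .
\end{equation}
The minimizer is $u^*(x)=\mathcal P_U(-\frac12R^{-1}B^\top\nabla V(x))$, where $\mathcal P_U$ is the projection onto $U$ in the $R$-weighted inner product.
\end{lemma}

\begin{proof}
Let $x^\top\Pi x$, with $\Pi>0$, be the value function without constraints. Then $V(x)\ge x^\top\Pi x$. Equality holds on a small ellipsoid $\cE=\{x^\top\Pi x\le\delta\}$ on which the Riccati feedback takes values in $U$. Every state can be steered into $\cE$, so $V$ is finite. It is convex, hence continuous, and optimal controls exist by weak compactness.

Let $x$ range over a bounded set. Since $\ell$ has a positive lower bound outside $\frac12\cE$, the optimal trajectory enters $\frac12\cE$ at a uniformly bounded time. Apply the same control up to that time from $x+z$. For uniformly small $z$ the end point lies in $\cE$, and we continue with the Riccati feedback. The resulting cost is a quadratic polynomial in $z$ with uniformly bounded Hessian, and it equals $V(x)$ at $z=0$. Hence
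\[
0\le V(x+z)+V(x-z)-2V(x)\le C|z|^2 .
\]
A function which is both convex and locally semiconcave in this sense has a locally Lipschitz gradient \cite[Corollary 3.3.8]{CS}. Now \eqref{hjb} follows from the dynamic programming principle.
\end{proof}

Thus $V$ is $C^1$ and radially unbounded. It is a Lyapunov function for $u^*$, so $u^*$ is admissible on all of $\R^d$.

\subsection{Monotone schemes and discrete policy iteration}
Let $G$ be an invertible $d\times d$ matrix and let $S\subset G\Z^d\setminus\{0\}$ be a finite set, the stencil. For $0<h\le1$ the points of $hG\Z^d$ are called nodes. We consider the operators
\begin{equation}\label{op}
\cL^u\varphi(x)=\frac1h\sum_{v\in S}r_v(x,u)\big(\varphi(x+hv)-\varphi(x)\big).
\end{equation}
The weights may depend on $h$. For $u\in U$ they satisfy, with a fixed constant $C_0$,
\begin{equation}\label{weights}
r_v\ge0,\qquad \sum_{v\in S}r_v\,v=b(x,u),\qquad h\sum_{v\in S}r_v\le C_0\jx .
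\end{equation}
The first two conditions express monotonicity and exactness on affine functions. For $\varphi\in C^2$, Taylor's formula gives numbers $t_v\in[0,h]$ with
\begin{equation}\label{taylor}
\cL^u\varphi(x)=\nabla\varphi(x)\cdot b(x,u)+\frac h2\sum_{v\in S}r_v\,\partial_v^2\varphi(x+t_vv).
\end{equation}
The \emph{upwind scheme} has the stencil $S=\{\pm Ge_1,\dots,\pm Ge_d\}$ and the weights $r_{\pm Ge_j}=\max\{\pm(G^{-1}b)_j,0\}$. They are continuous in $u$, and $\sum_vr_v\le C|b|$. Conditions \eqref{weights} also cover Lax--Friedrichs schemes with linearly growing viscosity. They remain valid if centered second differences with bounded nonnegative coefficients are added, as is done for second order HJB equations.

Given $0\le\lambda\le1$ and $0\le\varepsilon\le1<L\le\infty$, let $D$ be the set of nodes with $\varepsilon<|x|<L$. The discrete HJB equation is
\begin{equation}\label{dhjb}
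\lambda W=\min_{u\in U}\{\cL^uW+\ell(\cdot,u)\}\ \text{ in }D,\qquad W=0\ \text{ outside }D .
\end{equation}
The direct counterpart of \eqref{hjb} has $\lambda=\varepsilon=0$ and $L=\infty$. We measure discounting and truncation together by
\[
H=\min\{1/\lambda,\ L^{1/(9d)}\}\in[1,\infty].
\]
Constants may depend on the control problem and on $G$, $S$, $C_0$. They never depend on $h$, $\lambda$, $\varepsilon$ or $L$.

\begin{definition}[Admissible policies]\label{def:adm}
A function $W$ on the nodes with values in $[0,\infty]$ is a \emph{supersolution} in $D'\subset D$ if at each $x\in D'$ with $W(x)<\infty$ there is $u(x)\in U$ such that
\begin{equation}\label{super}
\cL^{u(x)}W(x)+\ell(x,u(x))\le\lambda W(x).
\end{equation}
Here $0\cdot\infty=0$. A real valued function $\psi$ is a \emph{subsolution} in $D'$ if $\lambda\psi\le\cL^u\psi+\ell(\cdot,u)$ in $D'$ for all $u\in U$. A policy $u:D\to U$ is \emph{admissible} if \eqref{super} holds throughout $D$ for some finite $W\ge0$.
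\end{definition}

For an admissible policy, $\lambda+h^{-1}\sum_vr_v$ is positive in $D$, because $\ell$ is. Consider the linear equation $\lambda W=\cL^uW+\ell$ in $D$, with zero values outside $D$. Its Jacobi iterates, started from zero, increase and stay below every finite $W\ge0$ satisfying \eqref{super}. Their limit is therefore a solution lying below all such $W$. We call it the cost $\cJ_h(\cdot;u)$. It is the expected discounted cost of the Markov chain which jumps by $hv$ at the rate $r_v/h$ until it leaves $D$, but our proofs do not use this interpretation.

\begin{algo}[Upwind policy iteration]\label{alg}
Let $u^{(0)}$ be admissible for the upwind scheme. For $i=0,1,\dots$ carry out the following steps.
\begin{enumerate}
\item Evaluate $V_h^{(i)}=\cJ_h(\cdot;u^{(i)})$.
\item For $x\in D$ let $u^{(i+1)}(x)$ minimize $\cL^uV_h^{(i)}(x)+\ell(x,u)$ over $u\in U$.
\end{enumerate}
\end{algo}

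The second step minimizes the discrete Hamiltonian exactly, whereas \cite{KK} inserts an upwind gradient into the projection formula. The lower bounds of Section 3 do not depend on the update rule. Once an initial policy is available, the usual monotonicity argument applies.

\begin{proposition}\label{prop:pi}
All policies in Algorithm~\ref{alg} are admissible, and $V_h^{(i)}$ decreases pointwise to a finite nonnegative solution $\bar V_h$ of \eqref{dhjb}.
\end{proposition}

\begin{proof}
The function $V_h^{(i)}$ satisfies \eqref{super} for $u^{(i+1)}$. Hence this policy is admissible and $0\le V_h^{(i+1)}\le V_h^{(i)}$. At each node of $D$,
\[
\lambda V_h^{(i+1)}=\min_{u\in U}\{\cL^uV_h^{(i)}+\ell(\cdot,u)\}+\cL^{u^{(i+1)}}\big(V_h^{(i+1)}-V_h^{(i)}\big).
\]
The stencil is finite and the weights at a fixed node are bounded, so we can pass to the limit.
\end{proof}

\subsection{Comparison principles}
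The next three lemmas hold for every scheme satisfying \eqref{weights}.

\begin{lemma}\label{lem:cmp}
Let $D'\subset D$ be finite, and let $\psi$ be a subsolution and $W$ a supersolution in $D'$. If $\psi\le W$ on $(D'+hS)\setminus D'$, then $\psi\le W$ in $D'$.
\end{lemma}

\begin{proof}
Let $0<\theta<1$. Since $W\ge0$, we have $\theta\psi\le W$ on $(D'+hS)\setminus D'$. Suppose that $\theta\psi-W$ has a positive maximum over $D'$ at $x$. Then $W(x)<\infty$, and with $u$ from \eqref{super},
\[
0\le\lambda(\theta\psi-W)(x)\le\cL^u(\theta\psi-W)(x)-(1-\theta)\ell(x,u)<0 .
\]
Hence $\theta\psi\le W$ in $D'$. Let $\theta\to1$.
\end{proof}

\begin{lemma}\label{lem:Y}
For $0<\mu\le1$ there is a function $Y_\mu$ such that, at all nodes and for all $u\in U$,
\[
\jx^4\le Y_\mu\le C\mu^{-8d}\jx^4,\qquad \cL^uY_\mu\le\tfrac\mu2Y_\mu .
\]
\end{lemma}

\begin{proof}
Set $P=\int_0^\infty e^{-\mu t/8}e^{tA^\top}e^{tA}\,dt$. Since $\|e^{tA}\|\le C(1+t)^{d-1}$, we have $cI\le P\le\beta I$ with $\beta=C\mu^{1-2d}\ge1$. Also $A^\top P+PA=\frac\mu8P-I$. Let
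\[
a=(C_1\beta/\mu)^2,\qquad g(x)=a+x^\top Px,\qquad Y=g^2,
\]
with $C_1\ge1$ to be chosen. Then $\nabla Y\cdot Ax\le\frac\mu4Y$, $|\nabla Y|\le4\beta|x|g$ and $\|\nabla^2Y\|\le12\beta g$. As $g\ge\beta$, we have $g(x+tv)\le Cg(x)$ for $v\in S$ and $0\le t\le1$. By \eqref{weights} and \eqref{taylor},
\[
\cL^uY\le\tfrac\mu4Y+C\beta\jx g .
\]
Since $g\ge c\sqrt a\,\jx$, the last term is at most $C\mu Y/C_1$, which is at most $\frac\mu4Y$ for large $C_1$. Finally $c\jx^2\le g\le C\mu^{-4d}\jx^2$, so a fixed multiple of $Y$ has the stated properties.
\end{proof}

\begin{lemma}\label{lem:glob}
Let $W$ be a supersolution in $D$, and let $0<\mu\le1$ with $\mu\ge1/H$. Let $\psi$ be a subsolution in $D$ for the discount $\mu$ in place of $\lambda$. Assume that $\psi\le0$ for $|x|\le\varepsilon$, and that $\psi\le M|x|^2/\mu$ everywhere, with $M>0$. Then at all nodes
\[
W\ge\psi-CM\jx^4/L .
\]
\end{lemma}

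\begin{proof}
Since $\mu\ge\lambda$, the function $W$ is a supersolution for the discount $\mu$. If $L<\infty$, then $\psi-M\mu^{-1}L^{-2}Y_\mu$ is a subsolution for this discount, and it is nonpositive outside $D$. The claim follows from Lemma~\ref{lem:cmp} and $\mu^{-1-8d}\le H^{9d}\le L$. If $L=\infty$, apply this result with finite radii $L'\ge\mu^{-9d}$ and let $L'\to\infty$.
\end{proof}

\section{Loss of admissibility under discretization}

\subsection{Transversal stencils}
In this section we assume that \eqref{crit} fails. A Jordan chain of $A^\top$ then provides $\omega\in\R$ and linearly independent linear maps $\xi,\eta:\R^d\to\C$, real valued if $\omega=0$, such that
\begin{equation}\label{chain}
\xi(Ax)=\ii\omega\,\xi(x),\qquad \eta(Ax)=\ii\omega\,\eta(x)+\xi(x),\qquad |\eta(x)|\le C|Ax| .
\end{equation}
For $\omega\ne0$ the inequality follows from the two identities. For $\omega=0$ the chain has a third member $\vartheta$, and $\eta(x)=\vartheta(Ax)$. We fix one such choice of $\omega,\xi,\eta$.

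\begin{definition}
The stencil $S$ is \emph{transversal} if $\xi(v)\ne0$ for all $v\in S$ and, in case $\omega\ne0$, if also $\xi(v)/\xi(v')\notin\R$ whenever $v,v'\in S$ are not parallel.
\end{definition}

For any stencil $S$, the rotated stencil $OS$ is transversal for all $O\in SO(d)$ outside a closed null set. Indeed, transversality asks that finitely many polynomials in $O$ be nonzero. None of them vanishes identically on the connected analytic manifold $SO(d)$. This is because rotations act transitively on lines and on planes, and because $\re\xi$ and $\im\xi$ are linearly independent when $\omega\ne0$.

\begin{lemma}\label{lem:trans}
Let $S$ be transversal. There is $c_0>0$ with the following property. Let $\theta\in\C$ with $|\theta|=1$, and $\theta$ real if $\omega=0$. Put $S_\theta=\{v\in S:|\re(\theta\xi(v))|\ge c_0\}$. Then every combination $b=\sum_vr_vv$ with $r_v\ge0$ satisfies
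\[
|b|\le C\Big(|\xi(b)|+\sum_{v\in S_\theta}r_v\Big).
\]
\end{lemma}

\begin{proof}
If $\omega=0$, take $c_0=\min_{v\in S}|\xi(v)|$, so that $S_\theta=S$. Let $\omega\ne0$. For nonparallel $v,v'\in S$, the functions $\re(\theta\xi(v))$ and $\re(\theta\xi(v'))$ have no common zero on the unit circle. By compactness, we can choose $c_0$ so that for every $\theta$ the vectors in $S\setminus S_\theta$ are mutually parallel. Write $b=b'+b''$, where $b'=\sum_{v\in S_\theta}r_vv$. Then $b''$ is a multiple of a single stencil vector, and therefore $|b''|\le C|\xi(b'')|\le C(|\xi(b)|+|b'|)$. The claim follows.
\end{proof}

\subsection{A lower bound for all policies}
The following heuristic motivates the construction. A triple integrator which needs the time $T$ to come to rest moves at a speed of order $T^2$. On a transversal stencil, the numerical noise in its last state therefore accumulates a variance of order $hT^3$. Meanwhile a bounded control shifts this state only by $O(T)$, so the noise prevails for large $T$.

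\begin{proposition}\label{prop:phi}
Let \eqref{crit} fail, and let the scheme \eqref{op}--\eqref{weights} have a transversal stencil. There are $\Lambda,R_0>0$ such that for every $0<h\le1$ there is a function $\phi_h$ with the following properties.
\begin{enumerate}
\item[(i)] $\cL^u\phi_h\ge0$ at every node and for every $u\in U$.
\item[(ii)] $0\le\phi_h(x)\le x^\top Qx$, and $\phi_h(x)=0$ for $|x|\le1$.
\item[(iii)] $\phi_h\ge e^{-\Lambda/h}$ outside the cylinder $\Sigma=\{x:|\xi(x)|+|\eta(x)|<R_0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $(\xi,\eta)\in\C^2$ define
\begin{equation}\label{N}
N(\xi,\eta)=\max_{s\ge0}\big\{|s^3\xi+s\eta|-s^6\big\}.
\end{equation}
This function is finite and convex. Small values of $s$ show that it is positive except at the origin. The substitution $(\xi,\eta,s)\mapsto(t^3\xi,t^5\eta,ts)$ multiplies the expression in braces by $t^6$. Hence $N\asymp|\xi|^2+|\eta|^{6/5}$. On the compact set $\{N=1\}$, every maximizer satisfies $1+s^6\le C(s+s^3)$, so it lies in a fixed compact subset of $(0,\infty)$. By scaling, every maximizer in \eqref{N} satisfies
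\begin{equation}\label{scale}
s^6\asymp N(\xi,\eta),\qquad |\xi|\le Cs^3 .
\end{equation}
We write $N(x)=N(\xi(x),\eta(x))$ and set
\[
F(n)=\int_{n_0}^n\exp\Big(-\frac{\Lambda}{h\,\nu^{1/6}}\Big)\,d\nu,\qquad \phi=\max\{F(N),0\}.
\]
We shall choose first $\Lambda$ and then $n_0\ge1$ large. The constants $c,C$ below depend on neither of them.

If $N(x)\le n_0$, then $\phi(x)=0$, and hence $\cL^u\phi(x)\ge0$. Let therefore $n=N(x)>n_0$, and let $s$ be a maximizer in \eqref{N}. By \eqref{scale}, $s$ is large when $n_0$ is large. Put $\zeta=s^3\xi+s\eta$ and choose $\theta$ with $|\theta|=1$ and
\[
\theta\zeta(x)=|\zeta(x)|=n+s^6 .
\]
Note that $\theta$ is real if $\omega=0$. The real linear form $p(z)=\re(\theta\zeta(z))$ satisfies
\begin{equation}\label{subgrad}
N(x+z)\ge n+p(z),\qquad |p(z)|\le Cs^3|z|,\qquad |p(v)|\ge\tfrac12c_0s^3\ \text{ for }v\in S_\theta .
\end{equation}

We first estimate the drift. Fix $u\in U$, and write $b=b(x,u)$ and $\sigma=\sum_{v\in S_\theta}r_v(x,u)$. By \eqref{chain},
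\[
\zeta(Ax)=\ii\omega\zeta(x)+s\xi(x)=(\ii\omega+s^{-2})\zeta(x)-s^{-1}\eta(x).
\]
Since $U$ is bounded, it follows that $p(b)\ge s^4-s^{-1}|\eta(x)|-Cs^3$. Next, \eqref{chain} and \eqref{scale} give $|\xi(b)|\le Cs^3$. By Lemma~\ref{lem:trans} and the inequality in \eqref{chain},
\[
|\eta(x)|\le C(|b|+1)\le C(\sigma+s^3).
\]
For large $n_0$ we conclude that
\begin{equation}\label{drift}
p(b)\ge s^4-Cs^3-C\sigma/s\ge-C\sigma/s .
\end{equation}

We now estimate the numerical diffusion. We have $F''(\nu)=\frac{\Lambda}{6h}\nu^{-7/6}F'(\nu)$. Let $v\in S$, and let $\nu$ lie between $n$ and $n+hp(v)$. If $n_0$ is large, depending on $\Lambda$, then $|\nu-n|\le Chs^3\le n/2$ and
\[
|\log F'(\nu)-\log F'(n)|\le C\frac\Lambda h\,s^{-7}\cdot hs^3=C\Lambda s^{-4}\le1 .
\]
Consequently $F''(\nu)\ge c\Lambda h^{-1}s^{-7}F'(n)$. Since $F$ is increasing, \eqref{subgrad}, Taylor's formula and \eqref{drift} yield
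\begin{align*}
\cL^u\phi(x)&\ge\frac1h\sum_{v\in S}r_v\big(F(n+hp(v))-F(n)\big)\\
&\ge F'(n)\Big(p(b)+c\Lambda s^{-7}\sum_{v\in S}r_v\,p(v)^2\Big)\ge F'(n)\,(c\Lambda-C)\,\frac\sigma s .
\end{align*}
We fix $\Lambda$ so that $c\Lambda\ge C$. Then we fix $n_0$ as required above and with $n_0\ge\max_{|x|\le1}N(x)$. Neither choice depends on $h$, and $\phi$ satisfies (i).

Since $e^{-\Lambda/h}\le F'\le1$ on $[n_0,\infty)$,
\[
e^{-\Lambda/h}(N(x)-n_0)_+\le\phi(x)\le(N(x)-n_0)_+\le C|x|^2 .
\]
Hence a small multiple $\phi_h$ of $\phi$, with a factor independent of $h$, satisfies (ii). It satisfies (iii) if $R_0$ is large.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, let \eqref{crit} fail, and let the scheme \eqref{op}--\eqref{weights} have a transversal stencil. Then every supersolution $W$ in $D$ satisfies
\begin{equation}\label{lower}
W(x)\ge e^{-\Lambda/h}H-C\jx^4/L\qquad\text{at all nodes }x\notin\Sigma .
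\end{equation}
In particular, let $\lambda=0$ and $L=\infty$. Then for all $0<h\le1$ and $0\le\varepsilon\le1$ every supersolution is infinite outside $\Sigma$. No policy is admissible, and \eqref{dhjb} has no finite nonnegative solution.
\end{theorem}

\begin{proof}
For $0<\mu\le1$ the function $\psi=\phi_h/\mu$ satisfies $\mu\psi\le x^\top Qx\le\cL^u\psi+\ell(\cdot,u)$ for all $u\in U$. Apply Lemma~\ref{lem:glob} with $\mu=1/H$ if $H<\infty$, and with $\mu\to0$ otherwise.
\end{proof}

The cylinder $\Sigma$ does not depend on $h$. It lies within a bounded distance of a subspace of codimension at least two. Refining the mesh therefore does not move the failure away from the origin.

\begin{remark}
Implicit time steps, as used in \cite{A22,KK}, do not remove the obstruction. Consider the upwind scheme in the setting of Theorem~\ref{thm:lower}, with $\lambda=0$ and $L=\infty$. Let finite functions $W^n\ge0$ satisfy
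\[
\frac{W^n-W^{n-1}}{\Delta t}=\cL^{u^n}W^n+\ell(\cdot,u^n)\quad\text{in }D,
\]
with any $\Delta t>0$ and any policies $u^n$. Then $W^n\to\infty$ at every node outside $\Sigma$. To see this, put $W=\liminf_nW^n$, and let $x\in D$ with $W(x)<\infty$. Choose a subsequence along which $W^n(x)\to W(x)$ and $u^n(x)$ converges. Along it, the upper limit of the left-hand side is nonpositive. By continuity of the weights, \eqref{super} holds at $x$ for the limiting control. Thus $W$ is a supersolution, and Theorem~\ref{thm:lower} applies.
\end{remark}

\section{Convergence of upwind policy iteration}

In this section $\cL^u$ is the upwind operator.

\subsection{A local error estimate}
The estimates in this subsection hold whether or not \eqref{crit} is satisfied.

\begin{lemma}\label{lem:loc}
There is $\rho\ge1$ with the following property. For each $n>0$ there are $C_n,\gamma,h_0>0$ such that for all $h\le h_0$ and $M\ge0$ the function
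\[
W_M=V+C_nh\sqrt V+Me^{\gamma(V-n)/h}
\]
satisfies $\cL^{u^*}W_M+\ell(\cdot,u^*)\le0$ at the nodes with $|x|\ge\rho h$ and $V(x)\le n$.
\end{lemma}

\begin{proof}
Write $\ell^*=\ell(x,u^*(x))\ge c|x|^2$. On each bounded set, Lemma~\ref{lem:V} gives $\sqrt V+|\nabla V|+|b(x,u^*)|\le C|x|$. Hence $\sum_vr_v\le C|x|$ there, and by \eqref{hjb},
\begin{equation}\label{cons}
\cL^{u^*}V\le-\ell^*+Ch|x| .
\end{equation}
Using the constant for the unit ball, choose $\rho$ so that $\cL^{u^*}V\le-\ell^*/2$ for $\rho h\le|x|\le1$. For small $h$ the same inequality holds where $|x|\ge1$ and $V\le n$. From now on constants may depend on $n$. At the nodes in question, concavity of the square root gives
\[
\cL^{u^*}\sqrt V\le\frac{\cL^{u^*}V}{2\sqrt V}\le-c|x| .
\]
Thus for large $C_n$ the term $C_nh\sqrt V$ absorbs the error in \eqref{cons}.

The quotients $(V(x+hv)-V(x))/h$ are bounded in modulus by $C|x|$. Since $e^t-1\le t+t^2$ for $|t|\le1$, we obtain for small $\gamma$
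\[
\cL^{u^*}e^{\gamma V/h}\le h^{-1}e^{\gamma V/h}\big(-\gamma\ell^*/2+C\gamma^2|x|^3\big)\le0 .\qedhere
\]
\end{proof}

For the rest of this section we take $\varepsilon=\rho h$ and $h\le1/\rho$.

\begin{proposition}\label{prop:err}
For every bounded set $\Omega$ there are a bounded set $\Omega'$ and $C,\gamma,h_0>0$ with the following property. For $h\le h_0$, every finite nonnegative solution $W$ of \eqref{dhjb} satisfies
\[
-C(h+1/H)\le W-V\le Ch+e^{-\gamma/h}\max_{\Omega'}W
\]
at the nodes in $\Omega$.
\end{proposition}

\begin{proof}
Let $n=1+\sup_\Omega V$, $\Omega'=\{V\le n+1\}$ and $M=\max_{\Omega'}W$. In $D'=D\cap\{V<n\}$, the function $W$ is a subsolution and $W_M$ is a supersolution. For small $h$, a node of $(D'+hS)\setminus D'$ either lies outside $D$, where $W=0$, or satisfies $n\le V\le n+1$, where $W\le M\le W_M$. Lemma~\ref{lem:cmp} gives $W\le W_M$ in $D'$. This implies the upper bound.

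For the lower bound let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi(t)=t$ for $t\le n$, and $\chi$ constant for $t\ge n+1$. We claim that for small $h$, at all nodes and for all $u\in U$,
\[
\cL^u\chi(V)\ge-(1+Ch)\,\ell(\cdot,u).
\]
Where $V\le n-\frac12$, convexity and \eqref{hjb} give $\cL^u\chi(V)=\cL^uV\ge\nabla V\cdot b\ge-\ell$. Where $V\ge n+2$, the left-hand side vanishes. On the remaining bounded set we have $\ell\ge c$ and $\cL^u\chi(V)\ge\chi'(V)\nabla V\cdot b-Ch\ge-\ell-Ch$. This proves the claim.

Moreover $\chi(V)\le C|x|^2\le C\ell$ on $\R^d$. Hence, for $0<\mu\le1$,
\[
\psi=\frac{\chi(V)-\max_{|z|\le\varepsilon}V(z)}{1+C(h+\mu)}
\]
is a subsolution for the discount $\mu$. It satisfies the other hypotheses of Lemma~\ref{lem:glob}, and $\psi\ge V-C(h+\mu)$ in $\Omega$. Take $\mu=1/H$, or let $\mu\to0$ if $H=\infty$, and use $1/L\le1/H$.
\end{proof}

\subsection{Existence of admissible policies}
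It remains to control the scheme far from the origin. We do so in two cases:
\begin{enumerate}
\item[(a)] condition \eqref{crit} holds, and $G$ is arbitrary;
\item[(b)] the system is the chain of integrators $\dot y_j=y_{j+1}$ for $j<d$, $\dot y_d=u$, and $G=I$.
\end{enumerate}
Case (b) shows that transversality cannot be omitted from Theorem~\ref{thm:lower}. In the next lemma we use that the upwind weights are defined for all $u\in\R^m$.

\begin{lemma}\label{lem:q}
In cases {\rm(a)} and {\rm(b)} there are an integer $k\ge1$, matrices $K_T$, and positive definite quadratic forms $q_T$, depending continuously on $T\ge1$, such that for all $T,\tau\ge1$, $x\in\R^d$ and $v\in S$,
\begin{gather}
\nabla q_T(x)\cdot b(x,K_Tx)\le-c\,q_T(x)/T,\qquad |K_Tx|^2\le C\,q_T(x)/T,\label{q1}\\
c\,\tau^{-k}q_T\le q_{\tau T}\le C\tau^{-1}q_T,\label{q2}\\
r_v(x,K_Tx)\,q_T(v)\le C\big(q_T(x)/T\big)^{1/2}.\label{q3}
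\end{gather}
\end{lemma}

\begin{proof}
Suppose first that the spectrum of $A$ is purely imaginary, so that $(A,B)$ is controllable. Following \cite{Ko,ZDL}, set
\[
\Gamma_T=\int_0^\infty e^{-t/T}e^{-tA}BB^\top e^{-tA^\top}dt,\qquad q_T(x)=x^\top\Gamma_T^{-1}x,\qquad K_T=-\tfrac12B^\top\Gamma_T^{-1}.
\]
Then $A\Gamma_T+\Gamma_TA^\top+\Gamma_T/T=BB^\top$. This identity gives $\nabla q_T\cdot b(x,K_Tx)=-q_T/T$. Since $\tr A=0$, it also gives $\tr(B^\top\Gamma_T^{-1}B)=d/T$. Hence \eqref{q1} holds.

In case (b) the entries of $\Gamma_T$ are $(\Gamma_T)_{jl}=T^{2d-j-l+1}(\Gamma_1)_{jl}$. Therefore
\[
q_T(x)\asymp\sum_{j=1}^dT^{2(j-d)-1}x_j^2 ,
\]
which gives \eqref{q2} with $k=2d-1$. Together with \eqref{q1}, it also gives $r_{\pm e_j}\le CT^{d-j}(q_T(x)/T)^{1/2}$ and $q_T(e_j)\le CT^{2(j-d)-1}$. This proves \eqref{q3}.

In case (a) it suffices to prove \eqref{q1}, \eqref{q2} and
\begin{equation}\label{speed}
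|Ax|^2\le CT\,q_T(x).
\end{equation}
Indeed, these imply $r_v(x,K_Tx)\le C(Tq_T(x))^{1/2}$ and $q_T(v)\le C/T$, and thus \eqref{q3}. We continue with the case of purely imaginary spectrum. Let $A_0$ be the nilpotent part of $A$. By \eqref{crit}, $A_0^2=AA_0=0$. The semisimple part generates a bounded group, so $|e^{-tA^\top}z|\asymp|z-tA_0^\top z|$. Controllability gives $\int_0^1|B^\top e^{-tA^\top}z|^2dt\asymp|z|^2$. Applying this on each interval $[j,j+1]$, we find
\[
z^\top\Gamma_Tz\asymp\int_0^\infty e^{-t/T}|z-tA_0^\top z|^2dt\asymp T|z|^2+T^3|A_0^\top z|^2 .
\]
Hence $c\tau\Gamma_T\le\Gamma_{\tau T}\le C\tau^3\Gamma_T$, and inversion gives \eqref{q2} with $k=3$. Replacing $z$ by $A^\top z$, we also get $A\Gamma_TA^\top\le CT\,I$, which is \eqref{speed}.

For general $A$ in case (a), choose coordinates $x=(x',x'')$ in which $A=A'\oplus A''$, where $A'$ has purely imaginary spectrum and $A''$ is Hurwitz. Let $q_T'$ and $K_T'$ belong to the first block, and let $P>0$ solve $(A'')^\top P+PA''=-I$. Put
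\[
q_T(x)=q_T'(x')+\frac\delta T\,(x'')^\top Px'',\qquad K_Tx=K_T'x'.
\]
Then
\[
\nabla q_T\cdot b(x,K_Tx)\le-\frac{q_T'(x')}T+\frac\delta T\Big(-\frac12|x''|^2+C\,\frac{q_T'(x')}T\Big).
\]
For a small fixed $\delta>0$ this gives \eqref{q1}. Both \eqref{q2} and \eqref{speed} hold for each block separately.
\end{proof}

\begin{lemma}\label{lem:far}
In cases {\rm(a)} and {\rm(b)} there are a locally bounded function $\Psi\ge0$ on $\R^d$ and $R_1,h_1>0$ with the following property. For $h\le h_1$ and every node with $|x|\ge R_1$, there is $u\in U$ such that $\cL^u\Psi(x)+\ell(x,u)\le0$.
\end{lemma}

\begin{proof}
For $\kappa>0$ let $\Phi_T=T+q_T/\kappa$ and $\Phi=\min_{T\ge1}\Phi_T$. Fix $x$, let $T$ be a minimizer at $x$, and put $a=q_T(x)/\kappa$. By \eqref{q2} there is $\tau\ge2$, independent of $\kappa$ and $T$, with $q_{\tau T}\le q_T/2$. Comparing $T$ with $\tau T$ gives $T+a\le\tau T+a/2$, so $a\le2\tau T$. By \eqref{q1}, $|K_Tx|^2\le C\tau\kappa$. We fix $\kappa$ so small that this forces $u=K_Tx\in U$.

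By \eqref{q2}, $|x|^2\le CT^kq_T(x)\le CT^{k+1}$. Hence $\ell(x,u)\le CT^{k+1}$, and $T\ge\tau$ if $|x|\ge R_1$ with $R_1$ large. We may then compare $T$ with $T/\tau$ and obtain $T+a\le T/2+Ca$. Thus $a\asymp T$, and \eqref{q1} and \eqref{q3} give
\[
\nabla\Phi_T(x)\cdot b(x,u)\le-c,\qquad \sum_{v\in S}r_v(x,u)\,q_T(v)\le C .
\]
On the segment from $x$ to $x+hv$ we have $\Phi_T\asymp T$. Since $(\partial_vq_T)^2\le4q_T(v)\,q_T$ and $\partial_v^2q_T=2q_T(v)$, it follows that $\partial_v^2\Phi_T^{k+2}\le CT^{k+1}q_T(v)$ there. Finally $\Phi\le\Phi_T$, with equality at $x$. By \eqref{taylor},
\[
\cL^u\Phi^{k+2}(x)\le\cL^u\Phi_T^{k+2}(x)\le(-c+Ch)\,T^{k+1}.
\]
For small $h_1$, a large multiple $\Psi$ of $\Phi^{k+2}$ has the required property.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold, and consider the upwind scheme with $\varepsilon=\rho h$ in case {\rm(a)} or {\rm(b)}. For all sufficiently small $h$ and all $\lambda,L$ there are admissible policies whose costs have a locally bounded majorant independent of $h,\lambda,L$.

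If Algorithm~\ref{alg} is started from any policies with such a majorant, then for every bounded set $\Omega$ and all sufficiently small $h$ its limit satisfies
\[
|\bar V_h-V|\le C(h+1/H)\qquad\text{at the nodes in }\Omega .
\]
Here $C$ depends on $\Omega$ and on the majorant. For $\lambda=0$ and $L=\infty$ the error is at most $Ch$.
\end{theorem}

\begin{proof}
Choose $n$ with $\{|x|\le R_1\}\subset\{V\le n-1\}$. Put $\Psi_1=\Psi+n$ and $M=\sup_{\{V\le n+1\}}\Psi_1$. With $W_M$ from Lemma~\ref{lem:loc}, define
\[
Z=\min\{W_M,\Psi_1\}\ \text{ on }\{V<n\},\qquad Z=\Psi_1\ \text{ elsewhere}.
\]
Then $Z\le\Psi_1$ everywhere, and $Z\le W_M$ on $\{V\le n+1\}$. For small $h$ we have $W_M<n\le\Psi_1$ on $\{V\le n-1\}$.

Let $x\in D$. If $Z(x)=\Psi_1(x)$, then $|x|>R_1$ and $\cL^uZ(x)\le\cL^u\Psi(x)$ for all $u$, so Lemma~\ref{lem:far} applies. Otherwise $V(x)<n$ and $Z(x)=W_M(x)$. For small $h$ the neighbors of $x$ lie in $\{V\le n+1\}$. Hence $\cL^{u^*}Z(x)\le\cL^{u^*}W_M(x)$, and Lemma~\ref{lem:loc} applies. Thus $Z$ is a finite supersolution, and the corresponding policy has cost at most $\Psi_1$.

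The error estimate follows from Propositions~\ref{prop:pi} and~\ref{prop:err}, because $\bar V_h\le V_h^{(0)}$ is uniformly bounded on $\Omega'$.
\end{proof}

Since almost all rotations of a stencil are transversal, Theorems~\ref{thm:lower} and~\ref{thm:conv} combine to the following characterization.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. For the upwind scheme with $\lambda=0$ and $L=\infty$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $Ae^{tA}$ is bounded for $t\ge0$.
\item[(ii)] For every invertible $G$, an admissible policy exists for $\varepsilon=\rho h$ and all sufficiently small $h$.
\item[(iii)] For each $G$ in a subset of $SO(d)$ of positive measure, an admissible policy exists for some $h\le1$ and some $\varepsilon\le1$.
\end{enumerate}
\end{corollary}

\subsection{Discount factor and size of the domain}
We return to systems which violate \eqref{crit}. The next result shows that the exponential scale in \eqref{lower} is the correct one. Note that $\log H\asymp\log\min\{1/\lambda,L\}$.

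\begin{theorem}\label{thm:scale}
Let Assumption~\ref{ass} hold and let \eqref{crit} fail. Consider the upwind scheme with a transversal stencil, $\varepsilon=\rho h$ and $L<\infty$. Then admissible policies exist, and from each of them Algorithm~\ref{alg} converges to the unique finite nonnegative solution $V_h$ of \eqref{dhjb}. Let $h\to0$, $\lambda=\lambda(h)\to0$ and $L=L(h)\to\infty$, where $\lambda\equiv0$ is allowed.
\begin{enumerate}
\item[(i)] If $h\log H\to0$, then $V_h-V=O(h+1/H)$ uniformly on bounded sets.
\item[(ii)] If $h\log H\to\infty$, then $V_h\to\infty$ uniformly on bounded subsets of $\R^d\setminus\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{chain} and transversality,
\[
\cL^u|\xi|^2=2\re\big(\overline{\xi(x)}\,\xi(Bu)\big)+h\sum_{v\in S}r_v|\xi(v)|^2\ge2\re\big(\overline{\xi(x)}\,\xi(Bu)\big)+ch|b(x,u)| .
\]
Since $A$ is not Hurwitz, $B\ne0$, and we can fix $u_0$ with $\pm u_0\in U$ and $Bu_0\ne0$. At a given node, choose the sign for which the first term on the right is nonnegative. Either this control or $u=0$ has $|b(x,u)|\ge|Bu_0|/2$. Hence $\cL^u|\xi|^2\ge ch$ for some $u\in U$.

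Choose $C_2$ so that $|\xi|^2\le C_2L^2$ on $D\cup(D+hS)$. As $\ell\le CL^2$ in $D$, the function $CL^2h^{-1}(C_2L^2-|\xi|^2)_+$ is a finite supersolution. Thus admissible policies exist. Proposition~\ref{prop:pi} and Lemma~\ref{lem:cmp} now give the first assertion, and also $V_h\le CL^4/h$.

If $\lambda>0$, then $CY_\lambda/\lambda$ is a supersolution by Lemma~\ref{lem:Y}, so $V_h\le C\lambda^{-9d}\jx^4$. Using the bound which corresponds to the minimum in the definition of $H$, we get $V_h\le CH^{36d}/h$ on bounded sets. Proposition~\ref{prop:err} yields
\[
|V_h-V|\le C\big(h+1/H+h^{-1}H^{36d}e^{-\gamma/h}\big)\qquad\text{in }\Omega .
\]
This proves (i). Assertion (ii) follows from \eqref{lower}.
\end{proof}

\section{Examples}

In all examples $\lambda=0$ and $L=\infty$.

\subsection*{Example 1: Triple integrator}
Let $U=[-1,1]$, $Q=I$, $R=1$ and
\[
A=\begin{pmatrix}1&1&2\\-2&-2&-3\\1&1&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\2\\-1\end{pmatrix}.
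\]
In the variables $z_1=x_1$, $z_2=x_1+x_2+2x_3$, $z_3=x_1+x_2+x_3$, the system reads $\dot z_1=z_2$, $\dot z_2=z_3$, $\dot z_3=u$. Here the failure reaches all the way to the origin.

\begin{proposition}
For this system and the upwind scheme on $h\Z^3$ in the variables $x$, every supersolution in $D$ is infinite at all nodes with $|x|>3\varepsilon$. For $\varepsilon=0$ this means every node except the origin.
\end{proposition}

\begin{proof}
We take $\omega=0$, $\xi=z_3$ and $\eta=z_2$. The stencil is transversal because $\xi(e_j)=1$ for all $j$. Suppose that $W(x^0)<\infty$ and $|x^0|>3\varepsilon$. We treat the case $\xi(x^0)\ge0$; the other one is symmetric. We construct nodes $x^n$ with
\[
W(x^n)<\infty,\qquad \xi(x^n)\ge nh,\qquad |x^n-x^0|\le nh .
\]
Such a node lies in $D$, since $|x^n|\le\varepsilon$ would imply $nh\le\sqrt3\,\varepsilon$ and $|x^0|\le3\varepsilon$. Let $u$ be given by \eqref{super} at $x^n$, and let $b=b(x^n,u)$. Then $\cL^uW(x^n)<0$, so $b\ne0$. Since
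\[
b_1+b_2+2b_3=\eta(b)=\xi(x^n)\ge0,
\]
some $b_j$ is positive. The node $x^{n+1}=x^n+he_j$ then has a positive weight in \eqref{super}, so $W(x^{n+1})<\infty$. For $nh\ge R_0$ we reach a contradiction to Theorem~\ref{thm:lower}.
\end{proof}

The change of variables is integral with determinant $-1$, so it maps $h\Z^3$ onto itself. Upwinding in the variables $z$ thus discretizes the same control problem on the same nodes. By case (b) of Theorem~\ref{thm:conv}, that scheme is locally first order accurate for $\varepsilon=\rho h$. With the same $\varepsilon$, every supersolution of the scheme in the variables $x$ is infinite for $|x|>3\rho h$.

\subsection*{Example 2: Two oscillators in series}
Consider
\[
\ddot z_1+z_1=z_2,\qquad \ddot z_2+\alpha^2z_2=u,\qquad |u|\le1,
\]
with $\alpha\ge0$. This system is controllable, and its spectrum is imaginary. For $\alpha\ne1$ condition \eqref{crit} holds. This includes $\alpha=0$, where the second equation is a double integrator. Theorem~\ref{thm:conv} then applies on every lattice. At the resonance $\alpha=1$ the eigenvalues $\pm\ii$ have Jordan blocks of size two, and for almost every orientation of the lattice no policy is admissible.

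\subsection*{Example 3: Unconstrained controls}
For comparison, let $U=\R^m$, with $(A,B)$ stabilizable and $Q,R>0$. Then $V$ is quadratic and $u^*$ is linear. Hence \eqref{cons} and the estimate for $\sqrt V$ which follows it hold with global constants. For $\varepsilon=\rho h$, the function $V+Ch\sqrt V$ is therefore a finite supersolution of the upwind scheme on every lattice. The Riccati feedback remains admissible, whatever the Jordan structure of $A$. The failures in Examples 1 and 2 are thus caused by the control constraint.

\section*{Concluding remarks}
A convex, radially unbounded $C^1$ value function does not guarantee that constrained policy iteration can be started after a monotone discretization. For linear-quadratic problems satisfying Assumption~\ref{ass}, boundedness of $Ae^{tA}$ is exactly what the undiscounted upwind scheme needs on an infinite lattice in general position. Without it, a discount or a truncation is necessary, and the two cannot both be removed faster than exponentially in $1/h$.

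Our convergence results impose the value zero in a ball of radius $\rho h$, and we have not treated $\varepsilon=0$ there. We have also not classified the stencils which are not transversal. Semi-Lagrangian schemes with a fixed time step lie outside the scope of the lower bound, because their stencils grow with the speed of the state.

\end{document}
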